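# Alignment Turns Memory into Batch Size: The Noise Floor of Q-MINO

Claude

*Autonomous unpublished manuscript*

## Abstract

The Quantization-Aware Minimal-Norm Optimizer (Q-MINO) steps along the shortest convex combination of its last $m$ gradients that retains a fraction $\rho$ of the newest one. This selection is nonlinear, so it converts zero-mean sampling noise into bias. We ask whether a longer bundle increases or reduces that bias. Without momentum, we prove that the worst-case floor on the squared gradient norm, under noise of variance $\sigma^2$, is

$$\Theta\left(\sigma^2\min\left\{\frac{m}{\ln m},\ \frac{1-\rho}{\rho m}\right\}\right)$$

uniformly in $m\ge2$ and $\rho\in[0,1]$. We also find the leading constants on both sides of the peak. The main tool is a new inequality for convex sets: the aligned minimum-norm map remains a contractive compressor after averaging over any input distribution. With any fixed momentum and any fixed $\rho\in(0,1)$, the floor is $\Theta(\sigma^2/m)$. A bundle of length about $\sqrt K$ gives the $K^{-1/2}$ rate of SGD over $K$ single-sample steps, up to quantization and subproblem errors. On our lower-bound instances, the value of a smooth convex loss tends to infinity.

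## 1 Introduction

Quantization-Aware Training (QAT) updates full-precision weights with gradients evaluated at their rounded values, usually through the Straight-Through Estimator (STE) [Bengio et al. (2013)]. These gradients carry rounding error as well as sampling noise, and the weights tend to oscillate [Nagel et al. (2022)]. Li (2026) proposed Q-MINO to steady such training. It stores recent gradients and selects a short vector from their convex hull, an idea that goes back to bundle methods [Wolfe (1975)] and multi-gradient descent [Désidéri (2012)]. Its distinctive ingredient is an *alignment constraint* that ties the selected vector to the newest gradient.

Li (2026) states convergence to a neighborhood whose size vanishes with the STE mismatch. However, the bundle weights depend on the same noise that they average, so sampling noise leaves a floor of its own. We determine how this floor depends on the bundle length $m$ and the alignment fraction $\rho$.

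### 1.1 Noise Floors of Nonlinear Gradient Rules

Two lines of work bear on the question, and neither gives a floor that decreases with $m$.

The first concerns unconstrained minimum-norm aggregation, which is known to be biased [Liu & Vicente (2024)]. If $m$ samples at one point are read as $m$ objectives, the analysis of Chen (2026) gives a floor of $O(m\sigma^2)$. The GRAIN method [Bui et al. (2026)] applies this aggregation to consecutive mini-batches of one loss, and its rate is stated for the norm of the aggregate. Boudou et al. (2026) study the loss of monotonicity under non-affine aggregation in general.

The second concerns *contractive compressors*, which replace $g$ by a vector $d$ with $\|d-g\|^2\le(1-\rho)\|g\|^2$ [Stich et al. (2018)]. The Q-MINO direction has this property. The biased-SGD argument of Ajalloeian & Stich (2020) then gives the floor $(1-\rho)\sigma^2/\rho$ for every $m$. The usual ways to lower it are larger batches and error feedback. For clipping, Koloskova et al. (2023) characterize the floor by matching upper and lower bounds, and we seek the same kind of answer here.

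### 1.2 Outline & Summary of Contributions

Section 2 describes the method. Section 3 states the convergence results, and Section 4 gives the instances that show they are tight. Section 5 discusses consequences and limitations. Our contributions are these:

- **Contraction in the Mean:** The aligned minimum-norm map satisfies the compressor inequality after averaging. This improves the compressor bound by a factor of $m$, although each step uses only one new sample.
- **A Tight Noise Floor:** Without momentum, we determine the floor up to universal constants for all $m$ and $\rho$. For small $\rho$ it first rises and then falls with $m$.
- **The SGD Rate:** For every $\rho>0$ and every momentum coefficient, a long bundle gives the rate of SGD without error feedback or growing batches.
- **Divergence:** For every $m\ge2$ and $\rho<1$, Q-MINO without momentum can diverge on a convex problem in the plane with unbiased, bounded gradients.

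## 2 The Aligned Minimum-Norm Direction

### 2.1 Temporal Bundle & Alignment

Write $\kappa=1-\rho$. For a compact convex set $\mathcal C\subset\mathbb R^n$ and $g\in\mathcal C$, define

$$D(\mathcal C,g)=\arg\min\{\|z\| : z\in\mathcal C,\ \langle z,g\rangle\ge\rho\|g\|^2\}.$$

The point $g$ is feasible, so the minimizer exists and is unique.

At step $k$, Q-MINO computes an STE gradient $\hat g_k$ and its Exponential Moving Average (EMA), with coefficient $\beta\in[0,1)$. We omit the proximal regularizer, so the iteration is

$$\bar g_k=\beta\bar g_{k-1}+(1-\beta)\hat g_k,\qquad \mathcal C_k=\operatorname{conv}\{\bar g_{k-m+1},\dots,\bar g_k\},\qquad x_{k+1}=x_k-\eta_kd_k,$$

where $d_k$ approximates $D(\mathcal C_k,\bar g_k)$. We fill the bundle before the first move. That is, $\bar g_{-m}=0$ and $x_j=x_0$ for $-m<j\le0$.

### 2.2 Drift Penalty & Inexact Solves

In full, $d_k=\sum_j\alpha_j\bar g_j$, where the simplex weights $\alpha$ satisfy the alignment constraint and approximately minimize

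$$\frac12\Big\|\sum_j\alpha_j\bar g_j\Big\|^2+\lambda\sum_j\alpha_j\delta_{j,k},\qquad \delta_{j,k}=\frac{\|Q(x_j)-Q(x_k)\|^2}{\|Q(x_k)\|^2+\epsilon_z}.$$

Here $Q$ is the quantizer, $\lambda\ge0$ and $\epsilon_z>0$. Let $\gamma_k$ be the optimality gap left by the Frank–Wolfe solver. Since $D_k=D(\mathcal C_k,\bar g_k)$ is the shortest point of a convex set containing $d_k$, comparing objective values gives

$$\|d_k-D_k\|^2\le\|d_k\|^2-\|D_k\|^2\le2\lambda\max_j\delta_{j,k}+2\gamma_k. \tag{1}$$

We therefore treat the penalty and the solver as one additive error.

## 3 Theoretical Analysis

### 3.1 Assumptions & Mathematical Preliminaries

The samples $\xi_k$ are i.i.d., and $\hat g_k$ and $d_k$ are determined by the samples up to time $k$. We assume the following.

- **Smoothness:** Each $\nabla f(\cdot\,;\xi)$ is $L$-Lipschitz, and $\mathbb E\nabla f(x;\xi)=\nabla f(x)$.
- **Variance:** $\mathbb E\|\nabla f(x;\xi)-\nabla f(x)\|^2\le\sigma^2$ for all $x$, where $\sigma>0$.
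- **STE Mismatch:** $\|\hat g_k-\nabla f(x_k;\xi_k)\|\le\delta$. For the identity STE, $\hat g_k=\nabla f(Q(x_k);\xi_k)$, this holds with $\delta=L\sup_x\|Q(x)-x\|$.
- **Subproblem Error:** $\mathbb E\|d_k-D_k\|^2\le\zeta^2$; see (1).
- **Lower Boundedness:** $\Delta=f(x_0)-\inf f<\infty$.

In this section the step size is a constant $\eta$. We write

$$\sigma_m=\frac{\sigma}{\sqrt m},\qquad N^2=\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(x_k)\|^2.$$

**Definition 1 (Noise Floor).** The noise floor of Q-MINO is

$$\mathcal R(m,\rho,\beta)=\sup\ \limsup_{\eta\downarrow0}\ \limsup_{K\to\infty}\ N^2/\sigma^2.$$

The supremum is over all dimensions, problems and starting points that satisfy the assumptions with $\delta=\zeta=0$.

### 3.2 Theoretical/Convergence Results

All proofs are in Appendix A. We begin with the geometry.

**Lemma 2 (Geometry of the Aligned Direction).** Let $d=D(\mathcal C,g)$, let $P_{\mathcal C}$ be the Euclidean projection, and let $p=P_{\mathcal C}(0)$.

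(a) There is $\nu\in[0,\rho]$ with $d=P_{\mathcal C}(\nu g)$ and $\nu\langle d-\rho g,g\rangle=0$.

(b) Each of $\|d-\rho g\|$, $\|d-\nu g\|$ and $(\rho-\nu)\|g\|$ is at most $\|p\|$.

(c) We have

$$\|d-\rho g-\kappa p\|^2\le\rho\kappa\langle p,g\rangle. \tag{2}$$

The right side of (2) is linear in $g$, which allows us to average it.

**Lemma 3 (Contraction in the Mean).** For every random vector $g$ with values in a fixed compact convex set $\mathcal C$,

$$\|\mathbb ED(\mathcal C,g)-\mathbb Eg\|^2\le(1-\rho)\|\mathbb Eg\|^2. \tag{3}$$

Consequently, if $g_1,\dots,g_m$ are i.i.d. with mean $\mu$ and variance at most $\sigma^2$, then $d=D(\operatorname{conv}\{g_1,\dots,g_m\},g_m)$ satisfies

$$\|\mathbb Ed-\mu\|^2\le\kappa(\|\mu\|^2+\sigma_m^2),\qquad 2\,\mathbb E\langle\mu,d\rangle\ge\rho\|\mu\|^2-\kappa\sigma_m^2. \tag{4}$$

A general contractive compressor satisfies (3) only with $\mathbb E\|g\|^2$ on the right. The factor $1/m$ in (4) does not mean that the step has small variance: whenever the hull contains the origin, $d=\rho g_m$.

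**Lemma 4 (Stability).** Let $\mathcal C,\mathcal C'$ have Hausdorff distance at most $\tau$, and let $g\in\mathcal C$ and $g'\in\mathcal C'$ satisfy $\|g-g'\|\le\tau$. Then

$$\|D(\mathcal C,g)-D(\mathcal C',g')\|^2\le4\tau^2+6\tau\|P_{\mathcal C}(0)\|.$$

For $\rho=0$ this is a Hölder estimate of the kind proved by Svaiter (2018). What we need is that the constraint introduces no dependence on $\|g\|$.

The passage from (3) to (4) uses exchangeability of the bundle, which the EMA destroys. The next lemma covers that case.

**Lemma 5 (Expected Descent with EMA).** For $\rho\in(0,1]$ and $\beta\in(0,1)$ there are $A$ and $m_0$, depending only on $(\rho,\beta)$, with the following property. Let $X_j$ be i.i.d. with mean $\mu$ and variance at most $\sigma^2$. Fix $g_0$, and put $g_j=\beta g_{j-1}+(1-\beta)X_j$. Then for $m\ge m_0$,

$$\mathbb E\big\langle\mu,D(\operatorname{conv}\{g_1,\dots,g_m\},g_m)\big\rangle\ge\frac\rho2\|\mu\|^2-\frac Am\big(\sigma^2+\|g_0-\mu\|^2\big).$$

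To apply these bounds along a trajectory, we freeze each bundle at its oldest iterate $y_k=x_{k-m+1}$. Put $\mu_k=\nabla f(y_k)$ and

$$g^\circ_{k-m}=\bar g_{k-m},\qquad g^\circ_j=\beta g^\circ_{j-1}+(1-\beta)\nabla f(y_k;\xi_j)\quad(k-m<j\le k).$$

Let $d_k^\circ=D(\operatorname{conv}\{g^\circ_{k-m+1},\dots,g^\circ_k\},g_k^\circ)$, and define

$$\Psi=\frac1K\sum_{k=0}^{K-1}\mathbb E\langle\mu_k,d_k^\circ\rangle,\qquad \tilde N^2=\frac1K\sum_{k=0}^{K-1}\mathbb E\|\mu_k\|^2.$$

**Lemma 6 (Freezing the Bundle).** There are $c,C>0$, depending only on $\beta$, such that for $\theta\in(0,1]$, $K\ge m$ and $L\eta m\le c\theta^2$,

$$\Psi+|\tilde N^2-N^2|\le\frac{2\Delta}{\eta K}+\theta(N^2+\sigma_m^2)+C\,\frac{\delta^2+\zeta^2}{\theta^3}.$$

**Theorem 7 (Convergence of Q-MINO).** Let $\rho\in(0,1]$ and $K\ge m$.

1. **Without EMA:** Let $\beta=0$. There are universal $c,C>0$ such that for $\theta\in(0,\rho)$ and $L\eta m\le c\theta^2$,
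$$(\rho-\theta)N^2\le\frac{4\Delta}{\eta K}+(1-\rho+\theta)\frac{\sigma^2}m+C\,\frac{\delta^2+\zeta^2}{\theta^3}.$$

2. **With EMA:** Let $\beta\in[0,1)$. There are $c,C,m_0>0$, depending only on $(\rho,\beta)$, such that for $m\ge m_0$ and $L\eta m\le c$,
$$N^2\le C\left(\frac{\Delta}{\eta K}+\frac{\sigma^2}m+\delta^2+\zeta^2\right).$$

In particular, take $\eta=c/(Lm)$ and $m=\max\{m_0,\lceil\sigma\sqrt{K/(L\Delta)}\rceil\}$. Once $K\ge m$, part 2 gives

$$N^2=O_{\rho,\beta}\Big(\sigma\sqrt{L\Delta/K}+L\Delta/K+\delta^2+\zeta^2\Big).$$

The first two terms are the rate of SGD [Ghadimi & Lan (2013)].

**Theorem 8 (The Noise Floor of Q-MINO).**

1. **Uniform Law:** There are universal $c,C>0$ such that for all $m\ge2$ and $\rho\in[0,1]$, with $1/0=\infty$,
$$c\min\Big\{\frac m{\ln m},\frac{1-\rho}{\rho m}\Big\}\le\mathcal R(m,\rho,0)\le\min\Big\{\frac{Cm}{\ln m},\frac{1-\rho}{\rho m}\Big\}.$$

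2. **Leading Constants:** Let $m\to\infty$, with $\rho$ depending on $m$. Then
$$\mathcal R(m,\rho,0)\sim\begin{cases}m/(2\ln m)&\text{if }\rho m^2/\ln m\to0,\\ 1/(\rho m)&\text{if }\rho m^2/\ln m\to\infty\text{ and }\rho m\to0.\end{cases}$$

3. **Any Momentum:** For fixed $\rho\in(0,1)$ and $\beta\in[0,1)$, we have $\mathcal R(m,\rho,\beta)=\Theta(1/m)$ as $m\to\infty$.

## 4 Worst-Case Instances

### 4.1 From Expected Ascent to Divergence

Write $z^{(1)}$ for the first coordinate of $z$. Let $\mathcal P$ be a finitely supported law with mean $Me_1$, where $M>0$, and variance $\sigma^2$. Let $(g_j)$ be the stationary EMA of an i.i.d. sequence with law $\mathcal P$. We call $\mathcal P$ *ascending* for $(m,\rho,\beta)$ if

$$\mathbb E\,D(\operatorname{conv}\{g_1,\dots,g_m\},g_m)^{(1)}<0.$$

As in a divergence example of Ajalloeian & Stich (2020), we use the Huber function $\varphi$, with $\varphi'(t)=\max\{-1,\min\{t,1\}\}$. Their oracle is biased, whereas ours is not. Set

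$$f(x;\xi)=M\varphi(x^{(1)})+\langle\xi-Me_1,x\rangle,\qquad\xi\sim\mathcal P. \tag{5}$$

The mean loss $f(x)=M\varphi(x^{(1)})$ is smooth, convex, semialgebraic and bounded below.

**Lemma 9 (Divergence).** If $\mathcal P$ is ascending, then $\mathcal R(m,\rho,\beta)\ge M^2/\sigma^2$. Moreover, run Q-MINO on (5) from $x_0=te_1$, with the identity STE and sufficiently small $\sup_k\gamma_k$. Allow any $\lambda\ge0$, any quantizer with $\sup_x\|Q(x)-x\|<\infty$, and any bounded deterministic step sizes with $\sum_k\eta_k=\infty$. Then the probability that $f(x_k)\to\infty$ tends to $1$ as $t\to\infty$.

### 4.2 Ascending Laws

**Lemma 10 (Ascending Laws).** There are ascending laws whose ratios $M^2/\sigma^2$ attain each lower bound in Theorem 8. For parts 1 and 3, and for the first case of part 2, three points in the plane suffice.

At $\beta=0$ and $Q(x)=x$, these instances satisfy the assumptions of Li (2026) with zero mismatch, for every $m\ge2$ and $\rho<1$. The neighborhood convergence in Theorem 5 of that paper therefore does not hold as stated. Its proof uses a recursion for the tracking residual that omits the sampling variance.

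## 5 Discussion

### 5.1 Practical Guidelines

The following statements concern the worst case at $\beta=0$.

- **Bundle Length ($m$):** For small $\rho$, the floor reaches its largest order, $(\rho\ln(1/\rho))^{-1/2}$, at $m\asymp\sqrt{\ln(1/\rho)/\rho}$. Beyond that length, more memory lowers it.
- **Alignment ($\rho$):** The choice $\rho\ge1/(m+1)$ keeps the floor at or below $\sigma^2$. For $\rho=0.1$ and $m=32$ it is below $0.29\sigma^2$, whereas the compressor bound is $9\sigma^2$.

### 5.2 Limitations

- **Assumptions:** We assume smoothness and bounded mismatch for each sample, while Li (2026) assumes them in the mean. We do not treat a proximal regularizer.
- **Constants:** For $\beta>0$ the order in $m$ is tight, but our constant grows at least exponentially in $1/(1-\beta)$. It is not informative at practical bundle lengths when $\beta$ is near $1$.

### 5.3 Future Work

The joint dependence of $\mathcal R$ on $m$, $\rho$ and $\beta$ remains open. So does the best constant in front of $1/m$ for fixed $\rho$.

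### AI Use Statement

This paper was written by an AI system. Its proofs have not been machine-checked, and it reports no experiments.

## A Proofs of Theoretical/Convergence Results

Write $t_\pm=\max\{\pm t,0\}$. We use the projection inequality $\langle P_{\mathcal C}(y)-y,\,z-P_{\mathcal C}(y)\rangle\ge0$ for $z\in\mathcal C$. In particular, $\langle p,z\rangle\ge\|p\|^2$ for $p=P_{\mathcal C}(0)$, and so

$$\|z-p\|^2+\langle p,z\rangle\le\|z\|^2\qquad(z\in\mathcal C). \tag{6}$$

*Proof.* **Lemma 2 (Geometry of the Aligned Direction):** Put $z(t)=P_{\mathcal C}(tg)$, so that $z(0)=p$ and $z(1)=g$. Adding two projection inequalities gives

$$\|z(t)-z(s)\|^2\le(t-s)\langle z(t)-z(s),g\rangle. \tag{7}$$

Thus $z$ is continuous and $\|g-z(\rho)\|\le\kappa\|g\|$, so $z(\rho)$ is feasible. Let $\nu\in[0,\rho]$ be the least $t\ge0$ for which $z(t)$ is feasible. If $\nu>0$, the constraint holds with equality at $z(\nu)$. Hence every feasible $y$ satisfies

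$$\langle z(\nu),y-z(\nu)\rangle\ge\nu\langle g,y-z(\nu)\rangle\ge0.$$

This shows $d=z(\nu)$ and proves (a). Since $\nu g+(1-\nu)p\in\mathcal C$, we also have $\|d-\nu g\|\le\|p\|$. For the remaining claims, put $b=\langle p,g\rangle\ge0$.

*Case $\nu=0$.* Here $d=p$ and $\rho\|g\|^2\le b$. This gives $\rho\|g\|\le\|p\|$ and $\|p-\rho g\|\le\|p\|$. By (6), the left side of (2) is

$$\rho^2\|g-p\|^2\le\rho^2(\|g\|^2-b)\le\rho\kappa b.$$

*Case $\nu>0$.* Then $g\ne0$, and we rescale so that $\|g\|=1$. Write $d=\rho g+u$ and $p=bg+v$ with $u,v\perp g$. Since $p$ is infeasible, $b<\rho$. Put $\omega=\rho-\nu$. Applying (7) to the pairs $(\nu,1)$ and $(0,\nu)$ gives

$$\|u\|^2\le\kappa\omega,\qquad\|u-v\|^2\le(\rho-b)(b-\omega).$$

In particular $\omega\le b\le\|p\|$. The inequality $\langle d-\nu g,p-d\rangle\ge0$ reads $\langle u,v-u\rangle\ge\omega(\rho-b)\ge0$. Hence $\|u\|\le\|v\|\le\|p\|$, which completes (b).

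Finally, $d-\rho g-\kappa p=-\kappa bg+\rho u+\kappa(u-v)$. By the triangle and Cauchy–Schwarz inequalities, its squared norm is at most

$$\kappa^2b^2+\Big(\rho\sqrt\kappa\sqrt\omega+\kappa\sqrt{\rho-b}\sqrt{b-\omega}\Big)^2\le\kappa^2b^2+b\big(\rho^2\kappa+\kappa^2(\rho-b)\big)=\rho\kappa b.\qquad\square$$

*Proof.* **Lemma 3 (Contraction in the Mean):** Let $z=\mathbb Eg\in\mathcal C$. By (2) and Jensen's inequality, $\mathbb ED(\mathcal C,g)=\rho z+\kappa p+e$ with $\|e\|^2\le\rho\kappa\langle p,z\rangle$. Cauchy–Schwarz and (6) give

$$\|z-\mathbb ED(\mathcal C,g)\|^2\le\Big(\kappa\|z-p\|+\sqrt{\rho\kappa\langle p,z\rangle}\Big)^2\le(\kappa^2+\rho\kappa)\|z\|^2=\kappa\|z\|^2.$$

For (4), let $\mathcal C$ be the hull of the sample. Put $z=\frac1m\sum_jg_j$ and $\bar d=\frac1m\sum_jD(\mathcal C,g_j)$. Applied to the empirical distribution, (3) gives $\|\bar d-z\|^2\le\kappa\|z\|^2$. By exchangeability, $\mathbb E\bar d=\mathbb Ed$. Therefore

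$$\|\mathbb Ed-\mu\|^2\le\kappa\,\mathbb E\|z\|^2\le\kappa(\|\mu\|^2+\sigma_m^2).$$

Expanding the left side gives the second inequality. $\square$

*Proof.* **Lemma 4 (Stability):** Use the notation of Lemma 2, with primes for $(\mathcal C',g')$. The point $d'$ is within $\tau$ of $\mathcal C$. The projection inequality and Lemma 2(b) therefore give $\langle d-\nu g,d-d'\rangle\le\tau\|p\|$. Adding the symmetric inequality yields

$$\|d-d'\|^2\le\tau(\|p\|+\|p'\|)+\nu\langle g,d-d'\rangle+\nu'\langle g',d'-d\rangle.$$

Put $u'=d'-\rho g'$, so that $\langle g',u'\rangle\ge0$ and $\|u'\|\le\|p'\|$. By Lemma 2(a),

$$\nu\langle g,d-d'\rangle=\rho\langle\nu g,g-g'\rangle-\nu\langle g,u'\rangle\le\rho\langle\nu g,g-g'\rangle+\tau\|p'\|.$$

The symmetric bound also holds. Lemma 2(b) gives $\|\nu g-\nu'g'\|\le\tau+\|p\|+\|p'\|$. Hence $\|d-d'\|^2\le\tau^2+3\tau(\|p\|+\|p'\|)$, and we conclude with $\|p'\|\le\|p\|+\tau$. $\square$

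*Proof.* **Lemma 5 (Expected Descent with EMA):** We show that a fresh sample violates the supporting half-space at the minimum-norm point only slightly in expectation. We then deduce that this point has little positive correlation with the newest noise.

Enlarge $\sigma$ so that $\|g_0-\mu\|\le\sigma$. Put $M=\|\mu\|$ and $w_i=(1-\beta)\beta^i$. Fix $\theta\in(0,1/4]$ with $2\sqrt\theta/(1-\beta)\le\rho/8$. Constants $C$ depend only on $(\rho,\beta)$, and $m$ is large in terms of these parameters.

For $m/2\le\ell\le m$, let $p_\ell$ be the minimum-norm point of $\operatorname{conv}\{g_1,\dots,g_\ell\}$. The affine function $\Lambda_\ell(z)=\langle p_\ell,z-p_\ell\rangle$ is nonnegative on that hull. Put $h_\ell=\Lambda_\ell(\mu)$ and $\varepsilon_\ell=\|\frac1\ell\sum_{j=1}^\ell g_j-\mu\|$.

In this average, each $X_j-\mu$ has a coefficient in $[0,1/\ell]$, and $g_0-\mu$ has a coefficient at most $1/((1-\beta)\ell)$. The average also lies in the hull. Hence

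$$\mathbb E\varepsilon_\ell^2\le C\sigma_m^2,\qquad\|p_\ell\|\le M+\varepsilon_\ell,\qquad-\|p_\ell\|\varepsilon_\ell\le h_\ell\le M^2/4. \tag{8}$$

*Step 1: a scalar estimate.* Put $q_0=(1-\beta)\theta/4$. Choose an integer $t_0\ge1$ with $\beta^{t_0}\le\theta/6$, and put $c_0=q_0^{t_0}$. Then choose $T\ge t_0$ with $4\beta^T\le c_0$. We claim that for i.i.d. integrable real variables $Y_i$,

$$\mathbb E(Y_0)_->\theta\,\mathbb E|Y_0|\quad\Longrightarrow\quad\mathbb E\Big(\sum_{i=0}^{T-1}w_iY_i\Big)_-\ge c_0\,\mathbb E|Y_0|. \tag{9}$$

Normalize $\mathbb E|Y_0|=1$, and let $q=\Pr(Y_0\le-\theta/2)$. The hypothesis gives $\mathbb E[-Y_0;\,Y_0\le-\theta/2]\ge\theta/2$. For $1\le t\le T$, restrict to the event that $Y_0,\dots,Y_{t-1}$ are all at most $-\theta/2$. This bounds the expectation in the conclusion from below by

$$q^{t-1}\big((1-\beta^t)\theta/2-q\beta^t\big).$$

If $q\le q_0$, then $t=1$ gives at least $q_0$. Otherwise $t=t_0$ gives at least $q_0^{t_0-1}\theta/4$. Both values are at least $c_0$.

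*Step 2: a uniform deviation bound.* For i.i.d. square-integrable vectors $\Xi_1,\dots,\Xi_J$, symmetrization and the contraction principle [Ledoux & Talagrand (1991), Lemma 6.3 and Theorem 4.12] give

$$\mathbb E\sup_{\|v\|\le1}\Big|\sum_{j=1}^J\big(\langle v,\Xi_j\rangle_--\mathbb E\langle v,\Xi_j\rangle_-\big)\Big|^2\le16J\,\mathbb E\|\Xi_1\|^2.$$

For $T<j\le\ell$, define $\Xi_j=\sum_{i<T}w_i\,(X_{j-i}-\mu,\ \sigma)\in\mathbb R^{n+1}$. These vectors have second moment at most $2\sigma^2$, and they are i.i.d. within each residue class modulo $T$. Summing over the classes shows that

$$U_\ell=\sup_{\|v\|\le1}\Big|\frac1{\ell-T}\sum_{j=T+1}^{\ell}\langle v,\Xi_j\rangle_--\mathbb E\langle v,\Xi_\ell\rangle_-\Big|\qquad\text{satisfies}\qquad\mathbb EU_\ell^2\le C\sigma_m^2.$$

*Step 3: the expected violation.* We prove that for $m/2\le\ell<m$,

$$\mathbb E\,\Lambda_\ell(X_{\ell+1})_-\le V:=\theta M^2+C\sigma_m^2. \tag{10}$$

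Condition on $X_1,\dots,X_\ell$ and drop the index $\ell$. Put $\Lambda^*=\Lambda+h_-$, so that $\Lambda^*(z)=\langle p,z-\mu\rangle+h_+$. Let $Y_i=\Lambda^*(X_i')$ for fresh copies $X_i'$, and let $\mathbb E'$ average over these copies. Put $a=\mathbb E'|Y_0|=h_++2\mathbb E'(Y_0)_-$.

If $\mathbb E'(Y_0)_-\le\theta a$, then $\mathbb E'(Y_0)_-\le2\theta h_+\le\theta M^2/2$.

Otherwise (9) applies. With $v=(p,h_+/\sigma)$ and $T<j\le\ell$,

$$\langle v,\Xi_j\rangle=\sum_{i<T}w_i\Lambda^*(X_{j-i})=\Lambda^*(g_j)-\beta^T\Lambda^*(g_{j-T}).$$

The numbers $\Lambda^*(g_1),\dots,\Lambda^*(g_\ell)$ are nonnegative, and their average is at most $a+\|p\|\varepsilon$. For $\ell\ge2T$, the empirical average of $\langle v,\Xi_j\rangle_-$ is therefore at most $2\beta^T(a+\|p\|\varepsilon)$. By (9) and the definition of $U$,

$$c_0a\le2\beta^T(a+\|p\|\varepsilon)+(\|p\|+M^2/\sigma)U.$$

Since $2\beta^T\le c_0/2$, this bounds $a$, and hence $\mathbb E'(Y_0)_-$.

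Undoing the shift costs at most $h_-\le\|p\|\varepsilon$. In both cases, then,

$$\mathbb E'\Lambda(X_0')_-\le\theta M^2/2+C\big(\|p\|\varepsilon+\|p\|U+M^2U/\sigma\big).$$

By (8) and Step 2, the last term has expectation at most $C(M+\sigma_m)\sigma_m+CM^2/\sqrt m$. Young's inequality now gives (10) for large $m$.

*Step 4: correlation with the newest gradient.* Put $H_\ell=\Lambda_\ell(g_\ell)\ge0$ and $s_\ell=\Lambda_\ell(g_{\ell+1})_-$. Since

$$\Lambda_\ell(g_{\ell+1})=\beta H_\ell+(1-\beta)\Lambda_\ell(X_{\ell+1}),$$

inequality (10) gives $\mathbb Es_\ell\le V$.

If $s_\ell=0$, then $p_{\ell+1}=p_\ell$. If $s_\ell>0$, then $p_{\ell+1}$ lies outside the old hull. In that case $g_{\ell+1}$ has positive weight in $p_{\ell+1}$, which forces $H_{\ell+1}=0$. Either way, $H_{\ell+1}=\Lambda_\ell(g_{\ell+1})+s_\ell$. Moreover, $\Lambda_\ell\ge-s_\ell$ on the new hull, so

$$\|p_{\ell+1}-p_\ell\|^2=-\Lambda_\ell(p_{\ell+1})-\Lambda_{\ell+1}(p_\ell)\le s_\ell.$$

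As $\|p_{\ell+1}\|\le\|p_\ell\|$, it follows that $h_\ell-h_{\ell+1}\le M\sqrt{s_\ell}$.

Let $G_\ell=\mathbb E(H_\ell-h_\ell)=\mathbb E\langle p_\ell,g_\ell-\mu\rangle$. Independence gives $\mathbb E\Lambda_\ell(X_{\ell+1})=\mathbb Eh_\ell$, so

$$G_{\ell+1}\le\beta G_\ell+V+M\sqrt V.$$

By (8), $G_{\lceil m/2\rceil}\le C(M+\sigma_m)\sigma$. Also $\beta^{\lfloor m/2\rfloor}\sigma\le C\sigma_m$. Iterating and using the choice of $\theta$, we obtain

$$G_m\le\rho M^2/8+C(M+\sigma_m)\sigma_m.$$

*Step 5: conclusion.* By (2) and Young's inequality, the direction $d$ satisfies

$$\begin{aligned}\langle\mu,d\rangle&\ge\rho\langle\mu,g_m\rangle+\kappa\langle\mu,p_m\rangle-M\sqrt{\rho\kappa\langle p_m,g_m\rangle}\\&\ge\rho\langle\mu,g_m\rangle-\tfrac14\rho M^2-\kappa\langle p_m,g_m-\mu\rangle.\end{aligned}$$

Since $\mathbb E\langle\mu,g_m\rangle\ge M^2-\beta^mM\sigma$, we get $\mathbb E\langle\mu,d\rangle\ge\frac58\rho M^2-C(M+\sigma_m)\sigma_m$. Young's inequality finishes the proof. $\square$

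*Proof.* **Lemma 6 (Freezing the Bundle):** Put $\chi=L\eta m\le1$ and

$$S^2=N^2+\sigma_m^2+\delta^2+\zeta^2+\frac{\Delta}{\eta K}.$$

All second moments are finite by induction, because $\|D_k\|\le\|\bar g_k\|$. The symbol $\lesssim$ hides constants depending only on $\beta$.

For a random sequence, extended by zero where it is undefined, put $|X|_K^2=\frac1K\sum_{k<K}\mathbb E\|X_k\|^2$. Delays do not increase this seminorm. Hence neither do window averages or the EMA, and these two filters commute.

*Sizes.* For $k>-m$, write $\hat g_k=v_k+r_k$, where $v_k=\nabla f(x_k;\xi_k)-\nabla f(x_k)$ is a martingale difference. The initial filling is controlled by

$$\frac mK\|\nabla f(x_0)\|^2\le\frac{2Lm\Delta}K=\frac{2\chi\Delta}{\eta K}.$$

Therefore

$$|r|_K\lesssim S,\qquad|v|_K\lesssim\sigma,\qquad|\bar g|_K\lesssim\sigma+S\lesssim\sqrt m\,S. \tag{11}$$

The window average of $v$ has seminorm $\lesssim\sigma_m$, so the window average of $\bar g$ has seminorm $\lesssim S$. The latter average lies in $\mathcal C_k$. Thus $p_k=P_{\mathcal C_k}(0)$ satisfies $|p|_K\lesssim S$. By Lemma 2(b), $u_k=d_k-\rho\bar g_k$ satisfies $|u|_K\lesssim S$. It follows that $|d|_K\lesssim\sqrt m\,S$.

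*Movement within a bundle.* Let $\omega_k=\max_{k-m<j\le k}\|x_j-y_k\|$. We have

$$d_i=\rho v_i+(\rho r_i+u_i)+\frac{\rho\beta}{1-\beta}(\bar g_{i-1}-\bar g_i).$$

Consider the largest partial sum of each term over a window. By Doob's inequality, the first contributes at most $2\sqrt m\,\sigma\lesssim mS$. The second contributes $\lesssim mS$ by the triangle inequality. The third telescopes, and bounding a maximum of $m$ squares by their sum shows that it contributes $\lesssim\sqrt m\,|\bar g|_K\lesssim mS$. Hence $L|\omega|_K\lesssim\chi S$.

For $k\ge0$, put $a_k=\nabla f(x_k)-\mu_k$. Then $|a|_K\lesssim\chi S$, so $\tilde N\lesssim S$ and $|\tilde N^2-N^2|\lesssim\chi S^2$. Each frozen gradient is within $\delta+L\omega_k$ of the corresponding $\bar g_j$. Lemma 4 therefore gives

$$|d-d^\circ|_K\lesssim\zeta+\sqrt{(\delta+\chi S)S}.$$

*The cross term.* Write $d_k=\rho\sum_{i\ge0}(1-\beta)\beta^iv_{k-i}+u_k'$, where $|u'|_K\lesssim S$. The martingale property gives

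$$\mathbb E\langle a_k,v_{k-i}\rangle=\mathbb E\big\langle\nabla f(x_k)-\nabla f(x_{k-\min\{i,m-1\}}),\,v_{k-i}\big\rangle.$$

Averaged over $k$, this is at most $iL\eta|d|_K|v|_K\lesssim i\chi S^2$ in absolute value. Summing against the geometric weights and adding the contribution of $u'$, we obtain

$$\Big|\frac1K\sum_{k=0}^{K-1}\mathbb E\langle a_k,d_k\rangle\Big|\lesssim\chi S^2.$$

*Descent.* Smoothness gives

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\langle\nabla f(x_k),d_k\rangle\le\frac\Delta{\eta K}+\frac{L\eta}2|d|_K^2,$$

and the last term is $\lesssim\chi S^2$. Now use

$$\langle\mu_k,d_k^\circ\rangle=\langle\nabla f(x_k),d_k\rangle-\langle a_k,d_k\rangle+\langle\mu_k,d_k^\circ-d_k\rangle.$$

The estimates above yield

$$\Psi+|\tilde N^2-N^2|\le\frac\Delta{\eta K}+C\big(\sqrt\chi\,S^2+\zeta S+\delta^{1/2}S^{3/2}\big).$$

If $\chi\le c\theta^2$ with $c$ small, Young's inequality bounds the last term by $\theta S^2+C'(\delta^2+\zeta^2)/\theta^3$. Substituting the definition of $S$ proves the lemma. $\square$

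*Proof.* **Theorem 7 (Convergence of Q-MINO):** Condition on the samples up to time $k-m$. Then $y_k$ and $\bar g_{k-m}$ are fixed, and the $m$ vectors $\nabla f(y_k;\xi_j)$ are i.i.d. with mean $\mu_k$.

For $\beta=0$, inequality (4) gives $2\Psi\ge\rho\tilde N^2-\kappa\sigma_m^2$. Hence

$$\rho N^2\le\kappa\sigma_m^2+2\big(\Psi+|\tilde N^2-N^2|\big).$$

Lemma 6, applied with $\theta/2$, proves part 1. Taking $\theta=\rho/2$ gives part 2 for $\beta=0$.

For $\beta>0$, Lemma 5 and (11) give

$$\Psi\ge\frac\rho2\tilde N^2-CA\Big(\sigma_m^2+\frac{S^2}m\Big).$$

Apply Lemma 6 with $\theta=\rho/8$, and enlarge $m_0$ so that $CA/m_0\le\rho/8$. The terms in $N^2$ can then be absorbed on the left, which proves part 2. $\square$

*Proof.* **Theorem 8 (The Noise Floor of Q-MINO):** The lower bounds follow from Lemmas 9 and 10, proved below. Theorem 7 gives the upper bound in part 3. Letting $\theta\downarrow0$ in its first part gives $\mathcal R(m,\rho,0)\le\kappa/(\rho m)$. It remains to prove the upper bounds involving $m/\ln m$, for $\beta=0$ and $\rho<1$.

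Consider an i.i.d. bundle with mean $\mu$, sample mean $z$ and minimum-norm point $p$. By (2) and Young's inequality,

$$\langle\mu,d\rangle\ge\rho\langle\mu,g_m\rangle-\frac\rho2\|\mu\|^2+\kappa\Big(\langle\mu,p\rangle-\frac12\langle p,g_m\rangle\Big).$$

By exchangeability, $\mathbb E\langle p,g_m\rangle=\mathbb E\langle p,z\rangle$. Since $\langle p,z\rangle\ge\|p\|^2$,

$$\langle\mu,p\rangle-\tfrac12\langle p,z\rangle\ge\tfrac12\|p\|^2-\|p\|\|z-\mu\|\ge\tfrac14\|p\|^2-\|z-\mu\|^2.$$

Thus $\mathbb E\langle\mu,d\rangle\ge\kappa(\frac14\mathbb E\|p\|^2-\sigma_m^2)$.

Fix $a\in(0,1)$. If every $g_j$ satisfies $\langle g_j,\mu\rangle\ge a\|\mu\|^2$, then $\|p\|\ge a\|\mu\|$. By Cantelli's inequality, each does so with probability at least $(1+\sigma^2/((1-a)^2\|\mu\|^2))^{-1}$. Hence

$$\mathbb E\|p\|^2\ge\psi(\|\mu\|^2),\qquad\psi(u)=a^2u\exp\Big(-\frac{m\sigma^2}{(1-a)^2u}\Big),\qquad\psi(0)=0.$$

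The function $\psi$ is convex and $1$-Lipschitz, and $\psi(u)/u$ is increasing. For $\delta=\zeta=0$, Jensen's inequality and Lemma 6 give

$$\kappa\big(\tfrac14\psi(N^2)-\sigma_m^2\big)\le\frac{2\Delta}{\eta K}+\theta(N^2+\sigma_m^2).$$

Suppose that $\limsup_{\eta\downarrow0}\limsup_KN^2>u>0$. Choose a sequence along which $N^2\ge u$, $\theta\to0$ and $\eta K\to\infty$. Dividing by $N^2$ and passing to the limit gives $\psi(u)\le4\sigma_m^2$. With $t=m\sigma^2/u$, this says

$$t\,e^{t/(1-a)^2}\ge a^2m^2/4.$$

For $a=1/2$, it forces $t\ge c\ln m$ for all $m\ge2$. For each fixed $a$, it forces $t\ge(2(1-a)^2-o(1))\ln m$. Letting $a\downarrow0$ gives $\mathcal R(m,\rho,0)\le(1+o(1))m/(2\ln m)$, uniformly in $\rho$. $\square$

*Proof.* **Lemma 9 (Divergence):** Let $-b<0$ be the expectation in the definition of an ascending law. Take $t$ large, and consider the run until $x_k^{(1)}$ first falls below $t/2$. Up to that time, $\hat g_k=\xi_k$, the directions are bounded, and $\delta_{j,k}=O(t^{-2})$ uniformly.

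Extend the sample sequence to all negative times. Let $Y_k$ be the first coordinate of the exact direction computed from the EMAs of $(\xi_j)$, each truncated to its last $T$ terms. By Lemma 4 and (1), we can fix $T$ so that, for all large $t$ and small $\sup_k\gamma_k$,

$$\mathbb EY_k\le-3b/4,\qquad|d_k^{(1)}-Y_k|\le b/4\quad\text{for }k\ge T+m\text{ before the exit}.$$

The sequence $(Y_k)$ is bounded and stationary, and it is independent within each residue class modulo $T+m$. Put $s_k=\sum_{j\le k}\eta_j$. Bounded steps give $\sum_k\eta_k^2/s_k^2<\infty$. Kolmogorov's strong law, applied to each class, then shows that

$$Z_k=-\sum_{j=0}^{k-1}\eta_j(Y_j+b/4)\to+\infty\quad\text{almost surely}.$$

Up to the exit, $x_k^{(1)}\ge t-C+Z_k$, where neither $C$ nor $Z$ depends on $t$. On the event $\inf_kZ_k\ge C-t/2$, the exit never occurs and $x_k^{(1)}\to\infty$. The probability of this event tends to $1$ as $t\to\infty$.

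For constant steps $\eta\le1$, the process $Z$ is proportional to $\eta$, so this convergence is uniform in $\eta$. On the event, $\|\nabla f(x_k)\|=M$ for all $k$. Taking $Q(x)=x$, $\lambda=0$ and exact solves gives $\mathcal R\ge M^2/\sigma^2$. $\square$

*Proof.* **Lemma 10 (Ascending Laws):** There is nothing to prove for $\rho=1$. Let $J>1$ satisfy $\rho J\le1$, and put $H=\sqrt{J-1}$ and $h=H/(4J)$. Assign probabilities $\pi$, $1-\pi-q$ and $q$ to the points

$$\mathsf a=(-h,1),\qquad\mathsf b=\mathsf a+H(1,h),\qquad\mathsf c=(0,-w).$$

Choose $w>0$ so that the second coordinate has mean zero. The second coordinates of $\mathsf a$ and $\mathsf b$ lie in $[1,5/4]$, so $qw\le5/4$. Therefore

$$M\ge H\Big(1-\pi-q-\frac1{4J}\Big),\qquad\sigma^2\le(\pi+q)H^2+\frac4q. \tag{12}$$

Since $\mathsf b-\mathsf a\perp\mathsf a$, every $g\in[\mathsf a,\mathsf b]$ satisfies $\langle\mathsf a,g\rangle=\|\mathsf a\|^2\ge\|g\|^2/J$. Hence

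$$D(\mathcal C,g)=\mathsf a\qquad\text{whenever }\mathsf a\in\mathcal C\subset[\mathsf a,\mathsf b]. \tag{13}$$

For every bundle, $d^{(1)}\le H-h$.

*Part 1 and the first case of part 2.* Let $\beta=0$, and choose

$$J=\min\{1/\rho,m^2\},\qquad q=\frac1{20m},\qquad1-\pi=(8J)^{-1/m}.$$

Then $1-\pi\ge\max\{(8J)^{-1/2},32^{-1/2}\}$, and in particular $1/(4J)\le(1-\pi)/\sqrt2$. The probabilities are valid, and (12) gives

$$\frac MH\ge\frac{1-2^{-1/2}}{\sqrt{32}}-\frac1{40}>\frac1{40},\qquad\frac{\sigma^2}{H^2}\le\frac{\ln(8m^2)+1}m+80m\max\Big\{\frac\rho\kappa,\frac1{m^2-1}\Big\}.$$

These bounds give the ratio required for part 1. If $\rho m^2/\ln m\to0$, then $M/H\to1$ and $\sigma^2/H^2\le(2+o(1))(\ln m)/m$, as required for part 2.

To check that the law is ascending, suppose that the bundle contains $\mathsf a$.

- If it does not contain $\mathsf c$, then $d^{(1)}=-h$ by (13).
- If it contains $\mathsf c$ but not $\mathsf b$, then $d^{(1)}\le0$.
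- If it contains all three points, its hull contains $0$. Then $d=\rho g_m$ by Lemma 2(b), so $d^{(1)}\le\rho H\le4h$.

Adding the case in which $\mathsf a$ is absent, we obtain

$$\mathbb Ed^{(1)}\le-h+5h\,mq+H(1-\pi)^m=-h/4<0.$$

*Part 3.* Fix $\rho,\beta\in(0,1)$. Choose $J=1/\rho$, $\pi=1/2$ and $q=1/(32Jm)$. By (12), $M\ge H/5$ and $\sigma^2=O_\rho(m)$.

Fix an integer $T$. Consider the event that none of the last $2m$ samples is $\mathsf c$, and that the last $m$ samples contain $T$ consecutive copies of $\mathsf a$. Its probability is at least $1-2mq-o(1)$ as $m\to\infty$.

On this event, replace all samples before the last $2m$ by $\mathsf a$. Each bundle element moves by $O(m\beta^m)$. The new elements lie in $[\mathsf a,\mathsf b]$, and one of them is within $\beta^T\|\mathsf b-\mathsf a\|$ of $\mathsf a$. By (13) and Lemma 4, $d^{(1)}\le-h/2$ once $T$ and then $m$ are large. Hence

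$$\mathbb Ed^{(1)}\le-h/2+H(2mq+o(1))=-h/4+o(1)<0.$$

*The second case of part 2.* Let $\beta=0$ and fix $\Gamma\ge1$. Put $\pi=3(\ln m)/m$ and $y^2=(1+2/\Gamma)^2\rho m$, so that $y\to0$. Let the sample be $-\Gamma e_1$ with probability $\pi$. Otherwise let it be $e_1+yv$, where $v$ is uniform on $\{\pm e_2,\dots,\pm e_{m^5+1}\}$. Then $M\to1$ and

$$\sigma^2\le\pi(1+\Gamma)^2+y^2=(1+o(1))y^2.$$

With probability at least $1-2m^{-3}$, the bundle contains $-\Gamma e_1$ and its vectors $v$ are pairwise orthogonal. We claim that $d^{(1)}\le-\rho/\Gamma$ on this event. If $g_m=-\Gamma e_1$, the alignment constraint already gives $d^{(1)}\le-\rho\Gamma$.

Otherwise the bundle has $\ell\ge1$ points of the second kind. For a given total weight on these points, equal weights minimize the norm. So $p$ is the foot of the perpendicular from $0$ to the segment joining $-\Gamma e_1$ to their average. Thus $p^{(1)}=-\|p\|^2/\Gamma$, and for large $m$,

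$$\|p\|^2=\frac{\Gamma^2y^2/\ell}{(1+\Gamma)^2+y^2/\ell}\ge\frac{(2+\Gamma)^2\rho}{(1+\Gamma)^2+y^2}\ge\rho(1+y^2)=\rho\|g_m\|^2.$$

Since $\langle p,g_m\rangle\ge\|p\|^2$, the point $p$ is feasible. Hence $d=p$, and the claim follows.

We always have $d^{(1)}\le1$, and $\rho\ge m^{-2}$ for large $m$. Therefore $\mathbb Ed^{(1)}\le-\rho/\Gamma+4m^{-3}<0$. The law is ascending, with

$$\frac{M^2}{\sigma^2}\ge\frac{1-o(1)}{(1+2/\Gamma)^2\rho m}.$$

Since $\Gamma$ can be arbitrarily large, this gives the stated constant. $\square$
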